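# A Short Proof of a Constant-factor Approximation for the k-MST Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The rooted $k$-MST problem asks for a cheapest tree that contains a given root and spans $k$ vertices of an undirected graph with non-negative edge costs. Blum, Ravi and Vempala showed that on $n$-vertex graphs it can be approximated within a factor of 17 in time $O(n^2\log^4 n)$. We give a short, self-contained proof of their theorem, with ratio 16 and running time $O(n^2\log n\log k)$. The algorithm is a single loop around the prize-collecting procedure of Goemans and Williamson, with the prize of a vertex inversely proportional to the number of vertices still missing. Each round doubles an estimate of the optimum, reduces the number of missing vertices by at least a fifth, or finishes. The proof needs no linear program, no dual variables, and no bisection on the prize.

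## 1 Introduction

Let $G$ be a simple undirected graph on $n$ vertices with edge costs $c_e\ge 0$, let $r$ be a vertex, and let $k\ge 2$ be an integer. A tree is *rooted* if it contains $r$. We write $|T|$ for the number of vertices of a tree $T$ and $c(T)$ for its cost. The rooted $k$-MST problem is to find a rooted tree with $|T|=k$ and least cost. We assume that such a tree exists and denote the optimal cost by $L$. The triangle inequality is not assumed, and arithmetic operations take unit time.

This paper gives a simpler proof that the problem has a constant-factor approximation algorithm running in nearly quadratic time.

### Previous work

Blum, Ravi and Vempala [1] obtained the first constant ratio in general graphs, namely 17, in time $O(n^2\log^4 n)$. They extract a bicriteria algorithm from the prize-collecting Steiner tree algorithm of Goemans and Williamson [8]. They then enlarge its output in stages, using a second approximation algorithm and a lemma for shrinking trees.

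Garg gave ratios 5 and 3 [5], and later 2 [6]. Breen, Mirka, Wang and Williamson [2] give a cleaner account of the last result. Recently Gholami et al. [7] obtained a ratio below 2.

The simplest earlier proof we know is that of Garg's ratio 5, as presented by Chudak, Roughgarden and Williamson [3]. It starts from the primal-dual analysis of [8] and tries every candidate for the farthest vertex of the optimal tree. For each candidate it bisects on a Lagrange multiplier until two nearly equal multipliers give trees with sizes on either side of $k$. It then takes a convex combination of the two dual solutions, bounds the error left by the bisection, and splits into cases on the coefficients. In one case the smaller tree is completed with a piece of the larger.

### Main result

**Theorem 1** *In an $n$-vertex undirected graph with non-negative edge costs, a rooted tree on $k$ vertices of cost at most $16L$ can be found deterministically in time $O(n^2\log n\log k)$.*

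This implies the main theorem of [1], including its time bound. The unrooted problem is solved by trying each root. We use one subroutine, whose guarantee we prove from scratch.

**Theorem 2** *Given an $n$-vertex undirected graph with non-negative edge costs, a root, and a number $\lambda\ge0$, we can find in time $O(n^2\log n)$ a rooted tree $B$ such that every rooted tree $T$ satisfies*
$$c(B)\le 2c(T)+\lambda\,(|B|-|T|).$$

The simplification lies mainly in the passage from Theorem 2 to Theorem 1. We keep a cheap tree that is $\delta$ vertices short of $k$ and an estimate $R$ of $L$, and we call the subroutine with $\lambda=5R/(2\delta)$. One inequality then shows that every outcome is progress. The two trees that are finally combined need not come from nearby values of $\lambda$. The bisection, its error term, the convex combination and the enumeration of farthest vertices therefore all disappear. Our ratio is worse than Garg's, since our aim is a short proof. To our knowledge this loop is new.

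The other ingredients have been used before.

- Theorem 2 is the known guarantee of the Goemans–Williamson algorithm [8], in the form used in [3]. We prove it by subtracting costs and contracting edges, which avoids dual variables and vertex labels. This is the local ratio method, which Gutner [9] applied to prize-collecting Steiner trees. Dezfuli, Friggstad, Post and Swamy [4] give a directed analogue.
- Taking the most profitable subtree is the strong pruning of Johnson, Minkoff and Phillips [10].
- Completing a small tree with a segment of a tour around a large one is due to Garg [5].
- The initial estimate of $L$, the removal of distant vertices, and the pattern of either improving a partial tree or finishing it all appear in [1].

Section 2 describes the subroutine and Section 3 proves Theorem 2. Section 4 gives the loop and proves Theorem 1.

## 2 Algorithm

### 2.1 Overview

Place a prize $\pi_v=\lambda$ on every vertex, and let $\pi(T)$ be the total prize on a tree $T$. Theorem 2 asks for a rooted tree $B$ with
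$$\pi(B)-c(B)\ \ge\ \pi(T)-2c(T)\qquad\text{for all rooted trees } T.$$
We call $\pi(B)-c(B)$ the *profit* of $B$. Thus we must match the profit of a competitor who pays twice for each edge.

We simplify the instance by two kinds of moves until only the root can hold any prize. No move helps us, and no move hurts the competitor. In the final instance the root alone is an optimal tree for both, so we must have been at least level at the start.

### 2.2 Description

Call a vertex *active* if it is not the root and its current prize is positive. The moves are as follows.

**Contraction.** Merge the two ends of an edge of cost zero. The new vertex receives the sum of their prizes, and it is the root if either end was. Discard loops, and keep only a cheapest edge among parallel ones. Surviving edges keep their identity as edges of the input graph.

**Discount.** For every active vertex $v$, subtract $2\epsilon$ from $\pi_v$ and subtract $\epsilon$ from the cost of each edge at $v$. An edge with two active ends loses $2\epsilon$. Here $\epsilon$ is the largest number that leaves all prizes and costs non-negative.

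```
1  Give every vertex the prize λ, and set F ← ∅.
2  While some vertex is active:
3      If some edge has cost zero, contract it and add it to F.
4      Otherwise, perform a discount.
5  Output a rooted tree B with edges in F whose profit,
   under the original prizes and costs, is largest.
```
*Figure 1: The subroutine of Theorem 2.*

## 3 Analysis

Throughout this section $F$ denotes the set of all edges contracted during the run. Consider one move, which turns an instance $I$ with costs and prizes $c,\pi$ into an instance $I'$ with $c',\pi'$.

Suppose the move is a discount. For a tree $T$, let $N(T)$ be the number of its vertices that are active in $I$, and let $D(T)$ be the sum of their degrees in $T$. Then
$$\pi'(T)=\pi(T)-2\epsilon N(T),\qquad c'(T)=c(T)-\epsilon D(T).\tag{1}$$

### 3.1 Upper bound

We first show that a move does not help us.

**Lemma 1** *For every rooted tree $B'$ of $I'$ with edges in $F$, there is a rooted tree $B$ of $I$ with edges in $F$ such that $\pi(B)-c(B)\ge\pi'(B')-c'(B')$.*

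**Proof.** Suppose the move contracts $e$. If $B'$ avoids the merged vertex, take $B=B'$. Otherwise split that vertex into the two ends of $e$, and join them by $e$. This edge is in $F$ and costs nothing, so the profit is unchanged.

Suppose the move is a discount. Obtain $B$ from $B'$ by repeatedly deleting non-root leaves that are inactive in $I$. These have no prize, so the profit in $I'$ does not fall. The degrees of the $|B|-1$ non-root vertices of $B$ sum to at most $2(|B|-1)$, and each inactive one now has degree at least 2. Hence $D(B)\le 2N(B)$. By (1),
$$\pi(B)-c(B)\ \ge\ \pi'(B)-c'(B)\ \ge\ \pi'(B')-c'(B').\qquad\blacksquare$$

### 3.2 Termination and lower bound

Next we show that a move does not hurt the competitor.

**Lemma 2** *For every rooted tree $T$ of $I$, there is a rooted tree $T'$ of $I'$ such that $\pi'(T')-2c'(T')\ge\pi(T)-2c(T)$.*

**Proof.** After a contraction, the image of $T$ is connected, has at least the prize of $T$, and has at most its cost. Let $T'$ be a spanning tree of the image.

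After a discount, take $T'=T$. An active vertex of $T$ is not the root, so its degree in $T$ is at least 1. Hence $D(T)\ge N(T)$, and (1) gives the claim. ∎

The run has fewer than $n$ contractions. No move increases the number of active vertices. Every discount either decreases that number or creates an edge of cost zero and is followed by a contraction. The run therefore ends after at most $3n$ moves.

Let $\rho$ be the prize of the root at the end, when all other prizes are zero. Carrying any rooted tree $T$ of the input forward through the moves by Lemma 2 shows that
$$\lambda|T|-2c(T)\le\rho .$$
Carrying the final one-vertex tree backward by Lemma 1 gives a rooted tree of the input with edges in $F$ and profit at least $\rho$. The output $B$ is at least as profitable, so
$$\lambda|B|-c(B)\ge\rho .$$
Together these give the inequality of Theorem 2.

### 3.3 Running time

Let $t$ be the sum of the values of $\epsilon$ used so far. Store each cost and prize as a linear function of $t$, with slope $0$, $-1$ or $-2$. Keep the edges and the active vertices in a priority queue, keyed by the earliest time from now on at which their function is zero (infinity if there is none). A discount then just advances $t$ to the smallest key.

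The stored functions change only when a vertex becomes inactive or an edge is contracted. There are $O(n)$ such events. Each affects only the $O(n)$ edges at one or two vertices, together with those vertices. Lines 1–4 thus take time $O(n^2\log n)$.

The set $F$ is a forest, since each of its edges joined two distinct vertices when it was contracted. For line 5, hang the component of $r$ from $r$. Working from the leaves up, compute the best profit $g(v)$ of a subtree with top vertex $v$:
$$g(v)=\lambda+\sum_{w\text{ child of }v}\max\{0,\ g(w)-c_{vw}\}.$$
Keeping the branches with positive terms gives $B$ in linear time. This completes the proof of Theorem 2. ∎

## 4 Completion

We need one fact about cutting a piece out of a tree.

**Lemma 3** *Let $B$ be a tree on at most $n$ vertices with non-negative edge costs, $m$ of whose vertices are marked, and let $\delta$ be an integer with $1\le\delta\le m$. In time $O(n^2)$ we can find a subtree $W$ of $B$ that has at least $\delta$ marked vertices and costs at most $2c(B)\,\delta/m$.*

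**Proof.** Take a closed walk that traverses each edge of $B$ twice, and select one visit to each marked vertex. These visits cut the walk into $m$ arcs. Consider the $m$ segments of the walk that run through $\delta$ cyclically consecutive selected visits. Each arc lies in exactly $\delta-1$ of them, so the cheapest segment costs at most $2c(B)(\delta-1)/m$. Its vertices and edges form $W$. ∎

Let $\ell$ be the distance from $r$ to its $k$-th nearest vertex, counting $r$ as the first. Every rooted tree on $k$ vertices reaches distance at least $\ell$, and shortest paths to the $k$ nearest vertices cost at most $k\ell$ in total. Hence $\ell\le L\le k\ell$. If $\ell=0$, these paths give a solution of cost zero. Otherwise we run the algorithm in Figure 2.

```
1  R ← ℓ and A ← {r}.
2  Repeat:
3      δ ← k − |A| and λ ← 5R/(2δ).
4      Let B be the tree given by Theorem 2, with this λ, in the
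       subgraph induced by the vertices within distance R of r.
5      If c(B) > 2R + λ(|B| − k), set R ← 2R.
6      Else if |B| < k, set A ← B.
7      Else mark the vertices of B that are not in A, and find W by Lemma 3.
       Let P be a shortest path from r to W.
       Output a rooted tree on k vertices inside A ∪ W ∪ P, and stop.
```
*Figure 2: The approximation algorithm for $k$-MST.*

**Proof of Theorem 1.** We show that every round begins with
$$R\le 2L,\qquad c(A)\le 2R,\qquad |A|<k .$$
This is true of the first round. Each round then falls into one of three cases.

*The estimate doubles (line 5).* If $R\ge L$, the optimal tree lies in the subgraph of line 4, and Theorem 2 gives
$$c(B)\le 2R+\lambda(|B|-k).\tag{2}$$
So $R$ is doubled only when $R<L$, and the invariants are preserved. Since $L\le k\ell$, this happens at most $\lceil\log_2 k\rceil$ times. In the other two cases (2) holds, because the algorithm has tested it.

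*The new tree is too small (line 6).* Write (2) as
$$c(B)+\lambda(k-|B|)\le 2R .$$
Both terms on the left are non-negative. So $c(B)\le 2R$, which preserves the invariants, and
$$k-|B|\le 2R/\lambda=\tfrac45\,\delta .$$
The number $\delta$ starts below $k$, never increases, and remains at least 1. This case therefore occurs at most $\log_{5/4}k$ times.

*The new tree is large enough (line 7).* The number $m$ of marked vertices satisfies
$$m\ \ge\ |B|-|A|\ =\ \delta+(|B|-k)\ \ge\ \delta ,$$
so Lemma 3 applies. Since $2R\le\lambda\delta$, inequality (2) gives
$$c(B)\ \le\ \lambda\delta+\lambda(|B|-k)\ \le\ \lambda m .$$
Hence $c(W)\le 2\lambda\delta=5R$. Every vertex of $B$ is within distance $R$ of the root, so $c(P)\le R$.

The graph $A\cup W\cup P$ is connected, contains $r$, and has at least $|A|+\delta=k$ vertices. A search from $r$, stopped at the $k$-th vertex, yields a rooted tree on $k$ vertices of cost at most
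$$c(A)+c(W)+c(P)\ \le\ 2R+5R+R\ =\ 8R\ \le\ 16L .$$

There are $O(\log k)$ rounds, each taking time $O(n^2\log n)$. All distances and shortest paths from $r$ come from one $O(n^2)$ run of Dijkstra's algorithm. The total time is $O(n^2\log n\log k)$. ∎
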